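\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ALG}{UCBwSI-LR}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exploiting Side Information with Exact, Approximate or Estimated Means: Optimal Regret up to $O(\log\log T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that is learning the best channel can often measure side-information, such as interference, that is correlated with the rate. Hanawal and Darak bounded the regret when rate and side-information are jointly Gaussian and the mean of the side-information is known. They asked what is lost when this mean is approximate or estimated. We answer the question for any number of offline measurements and any known closed set of possible biases, with unknown covariances. We give one algorithm with an explicit finite-time regret bound, and a lower bound with the same leading term. Moreover, over $T$ rounds, no policy with locally uniform polylogarithmic regret beats this algorithm by more than an additive $O(\log\log T)$. For a known mean, we attain the optimal constant with remainder $O(\log\log T)$, in place of the earlier $O((\log T)^{5/6})$. For a mean estimated from $m$ samples, we find the optimal constant for every limit of $m/\log T$, and the exact coefficient of the extra regret, of order $(\log T)^2/m$, when $\log T\ll m\ll(\log T)^2/\log\log T$. For an approximate mean, we find the exact tolerance at which side-information stops helping.
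\end{abstract}

\section{Introduction}
\label{sec:intro}

The rate of a wireless link is driven by channel gain, interference and noise. Some of these can be measured along with the rate, and they explain part of its fluctuation. A learner can use such side-information to tell good channels from bad ones with fewer transmissions.

Hanawal and Darak \cite{HD} model this as a Multi-armed Bandit (MAB) problem in which the reward and side-information of each arm are jointly Gaussian and the mean of the side-information is known. Their main theorem states that the regret of their algorithm UCBwSI satisfies
\begin{equation}
\label{eq:HD}
\Regret_T\le 8\sum_{i\ne i^\star}\left(\frac{(V^{(2)}_{T,T})^2\,C_{T,i}\,(1-\rho_i^2)\sigma_i^2}{\Delta_i}+\frac{\Delta_i\pi^2}{3}+\Delta_i\right).
\end{equation}
Here $\Delta_i$, $\sigma_i^2$ and $\rho_i$ are the gap, reward variance and correlation of arm $i$, and $V^{(2)}_{T,T}$ is a Student quantile of level $1-T^{-2}$. The factor $C_{T,i}\ge1$ depends on the law of the number of plays of the arm and is not explicit. Ji, Pan, Zhu and Lei \cite{JPZL} later obtained
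\begin{equation}
\label{eq:JPZL}
\Regret_T\le\sum_{i\ne i^\star}\frac{2\Delta_i\log T}{\log\left(1+\frac{\Delta_i^2}{(1-\rho_i^2)\sigma_i^2}\right)}+O\big((\log T)^{5/6}\big),
\end{equation}
and showed that its leading term is optimal. For this bound they need $\Omega((\log T)^{4/3})$ unbiased offline samples of the side-information.

In a network, the mean comes from a finite measurement campaign and may have drifted since. The conclusion of \cite{HD} asks for the cost of these two effects. We determine it, and we sharpen \eqref{eq:HD} and \eqref{eq:JPZL} in their own settings as well. Our algorithm spends a single confidence budget jointly on the online and offline data. Its analysis rests on a pathwise inequality between the statistic it uses and the likelihood ratios that constrain every competing policy. The contributions are the following.
\begin{itemize}
\item Section~\ref{sec:setup} gives a model that covers exact, approximate and estimated means. It defines a number $n_i^*$ that turns out to be the optimal number of plays of arm $i$.
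\item Section~\ref{sec:alg} develops the algorithm \ALG. Theorem~\ref{thm:upper} is a finite-time bound of the form $\sum_i\Delta_in_i^*+O(\sqrt{\log T})$ with explicit constants. For exact and interval-valued means, the remainder is $O(\log\log T)$.
\item Section~\ref{sec:lower} proves the matching lower bound (Theorem~\ref{thm:lower}). It also proves that \ALG\ is optimal up to an additive $O(\log\log T)$ for every amount of offline data and every bias set (Theorem~\ref{thm:additive}).
\item Sections~\ref{sec:est} and~\ref{sec:approx} evaluate the optimal regret for estimated and approximate means. We also show that the general remainder $O(\sqrt{\log T})$ cannot be reduced.
\end{itemize}

\subsection{Related Work}
Control variates \cite{Nelson} were brought to bandits by Verma and Hanawal \cite{VH}, whose bound has the form \eqref{eq:HD}. Later work treats parameterized bandits \cite{VDSL}, intermittently observed control variates \cite{VHR}, best-arm identification \cite{MQZZ} and Gaussian process bandits \cite{HFZH}. For plain estimation, biased and estimated control means are studied in \cite{STW,PSTW}.

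The closest work is \cite{JPZL}. With $m$ offline samples, its Theorem~1 requires $m>2\log T/\log(1+\Delta_i^2/(24\sigma_i^2))$. It adds a term of order $\sqrt{(\log T)/m}$ to $\sqrt{1-\rho_i^2}$ in \eqref{eq:JPZL}, so it already gives the optimal leading term when $m/\log T\to\infty$. Its lower bound does not depend on $m$, and its offline and online side-information have the same law. It therefore leaves open the regime where $m$ is of order $\log T$, the true size of the excess regret, and the effect of drift.

Without side-information, the optimal leading term comes from \cite{LR,BK}. Cowan, Honda and Katehakis \cite{CHK} attain it with an index policy for Gaussian arms of unknown variance. Terms of order $\log\log T$ appear in the upper bound of \cite{HT} and the lower bound of \cite{GMS}, and our class of competing policies relaxes the uniformity condition of \cite{GMS}. Bandits with offline samples of the \emph{rewards} are studied in \cite{AJSS,CL,PMM}. In particular, Prevost, Mathieu and Maillard \cite{PMM} add an offline penalty to the KL-UCB index \cite{GC}. Our index follows the same principle, although our offline data contain no rewards and help only through an unknown correlation.

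Several proof ideas are borrowed. Peeling is used as in \cite{GC}, and reverse martingales as in \cite{MR}. Bounding an empirical divergence below by a random walk is familiar from \cite{HT,AJK}. Additive near-optimality of likelihood-ratio rules \cite{Lorden}, and square-root corrections caused by tied alternatives \cite{DTV}, are known in sequential testing.

\section{Problem Setup}
\label{sec:setup}

There are $K$ arms. The $r$-th play of arm $i$ reveals $Z_{r,i}=(X_{r,i},W_{r,i})$, where $X_{r,i}\in\R$ is the reward and $W_{r,i}\in\R^q$ is the side-information. We take $q\ge1$ and put $d=q+1$. The $Z_{r,i}$ have law $\cN(\theta_i,\Sigma_i)$, with $\theta_i=(\mu_i,\omega_i)$ and $\Sigma_i$ positive definite. The reward variance is $\sigma_i^2$. The multiple correlation $\rho_i\in[0,1)$ is defined by $\mathrm{Var}(X_{r,i}\mid W_{r,i})=(1-\rho_i^2)\sigma_i^2$.

The learner starts with two pieces of information on each arm.
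\begin{itemize}
\item It has $m_i\in\{0,1,\dots,\infty\}$ offline measurements with law $\cN(\tilde\omega_i,\Gamma_i)$, where $\Gamma_i$ is positive definite. The value $m_i=\infty$ means that $\tilde\omega_i$ is revealed.
\item It knows a closed set $B_i\subseteq\R^q$ that contains the bias $\omega_i-\tilde\omega_i$.
\end{itemize}
All samples are independent. An \emph{instance} is a tuple $(\theta_i,\Sigma_i,\tilde\omega_i,\Gamma_i)_{i\le K}$ obeying these constraints, and it is otherwise unknown. The setting of \cite{HD} is $q=1$, $m_i=\infty$, $B_i=\{0\}$. That of \cite{JPZL} is $q=1$, $B_i=\{0\}$, $\Gamma_i=\mathrm{Var}(W_{r,i})$.

Let $i^\star$ be an optimal arm, $\mu^\star=\mu_{i^\star}$ and $\Delta_i=\mu^\star-\mu_i$. If $N_i(T)$ counts the plays of arm $i$ in $T$ rounds, the regret is $\Regret_T=\sum_i\Delta_i\E[N_i(T)]$. In asymptotic statements the instance and the sets $B_i$ are fixed, and $m_i=m_i(T)$ are arbitrary sequences. We drop the subscript $i$ when one arm is under discussion.

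Write $\mathsf k(z;\theta,\Sigma)=\frac12\log\big(1+(z-\theta)^\top\Sigma^{-1}(z-\theta)\big)$, and set
\[
D(z)=\mathsf k(z;\theta,\Sigma),\qquad H(v)=\mathsf k(v;\tilde\omega,\Gamma).
\]
For a suboptimal arm, the online and offline means that would make it optimal form the closed set
\[
\cA=\{(z,v):\ z=(x,w),\ x\ge\mu^\star,\ w-v\in B\}.
\]
With the convention $\infty\cdot0=0$, define for $L>0$ and $m\in[0,\infty]$
\begin{equation}
\label{eq:nstar}
n^*(L,m)=\sup_{(z,v)\in\cA}\frac{L-mH(v)}{D(z)}.
\end{equation}
The extreme cases are described by
\[
D^0=\tfrac12\log\Big(1+\frac{\Delta^2}{\sigma^2}\Big),\qquad D^\infty=\tfrac12\log\Big(1+\frac{\Delta^2}{(1-\rho^2)\sigma^2}\Big).
\]
Let $z_\star=(\mu^\star,\omega)$, so that $D(z_\star)=D^\infty$ and $(z_\star,\tilde\omega)\in\cA$. For $z=(x,w)$, let $v_z=\tilde\omega+w-\omega$. Fix $\lambda\ge1$ with $\mathrm{Cov}(W)\preceq\lambda\Gamma$.

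\begin{lem}
\label{lem:nstar}
If $(z,v)\in\cA$, then $D(z)\ge D^0$, $(z,v_z)\in\cA$ and $H(v_z)\le\lambda D(z)$. The supremum in \eqref{eq:nstar} lies in $[L/D^\infty,L/D^0]$ and is attained in the compact set $\{(z,v)\in\cA:D(z)\le D^\infty,\ H(v)\le\lambda D(z)\}$. The function $n^*$ is $(1/D^0)$-Lipschitz in $L$ and $\lambda$-Lipschitz in finite $m$. Also $n^*(L,m)=Ln^*(1,m/L)$, and $n^*(1,\cdot)$ is continuous on $[0,\infty]$.
\end{lem}
\begin{proof}
A Mahalanobis norm does not increase on passing to a subvector. With $\log(1+\lambda y)\le\lambda\log(1+y)$, this gives the first sentence. The point $(z_\star,\tilde\omega)$ has value $L/D^\infty$. Hence points with $D(z)>D^\infty$ can be discarded, and $v$ can be replaced by $v_z$ whenever that lowers $H$. Everything follows except continuity at infinity. For that, a maximizer for $n^*(1,\kappa)$ has $H(v)\le1/\kappa$ and value at most $1/D(z)$. As $\kappa\to\infty$, its limit points have $v=\tilde\omega$, so $\limsup n^*(1,\kappa)\le n^*(1,\infty)$. Monotonicity gives the reverse inequality.
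\end{proof}

\section{Algorithm for Gaussian Distributions}
\label{sec:alg}

We first describe the statistic and its properties, and then build an index from it. The lemma and propositions of this section are proved in Appendix~\ref{app:tools}.

For $n>d$, let $\bar Z_n$ and $S_n=\frac1n\sum_{r\le n}(Z_r-\bar Z_n)(Z_r-\bar Z_n)^\top$ be the mean and covariance of the first $n$ samples of an arm. Put $\hat D_n(z)=\mathsf k(z;\bar Z_n,S_n)$. If $q<m<\infty$, define $\hat H(v)$ in the same way from the offline samples and put $\Psi(v)=(m-q)\hat H(v)$. If $m\le q$, put $\Psi=0$. If $m=\infty$, put $\Psi(\tilde\omega)=0$ and $\Psi=\infty$ elsewhere. The evidence against a pair of means $(z,v)$ is
\[
J_n(z,v)=(n-d)\hat D_n(z)+\Psi(v).
\]

For the analysis, let $p$ be the density of $\cN(\theta,\Sigma)$, and let $p_z$ be that of $\cN(z,\Sigma+(z-\theta)(z-\theta)^\top)$. Write $h=\Sigma^{-1/2}(z-\theta)$ and $Y_r=\Sigma^{-1/2}(Z_r-\theta)$. Since $(I+hh^\top)^{-1}=I-hh^\top/(1+|h|^2)$, we have
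\begin{equation}
\label{eq:llr}
\Lambda_n(z):=\sum_{r=1}^n\log\frac{p(Z_r)}{p_z(Z_r)}=nD(z)+\frac12\sum_{r=1}^n\left(1-\frac{(1+h^\top Y_r)^2}{1+|h|^2}\right).
\end{equation}
This is a random walk whose steps have mean $D(z)$ and are at most $D(z)+\frac12$. The learner cannot compute it, but the next lemma shows that $n\hat D_n(z)$ dominates it on every sample path.

\begin{lem}
\label{lem:tangent}
For $n>d$ and all $z,z_0$, with $h_0=\Sigma^{-1/2}(z_0-\theta)$,
\[
\hat D_n(z)\ge\frac{\Lambda_n(z_0)}{n}+\log\frac{|1+h^\top h_0|}{1+|h_0|^2}.
\]
In particular, $n\hat D_n(z)\ge\Lambda_n(z)$. The same holds for the offline sample if $q<m<\infty$.
\end{lem}

The next result compares $J_n$ with its population version, uniformly in $(z,v)$. Put $m^-=\max(m-q,0)$.

\begin{prop}
\label{prop:uniform}
For each $n>d$ there is a random variable $\xi_n\ge0$, with $\PP\{\xi_n>2\sqrt d+1+u\}\le e^{-u^2/2}$ for $u\ge0$, such that for all $z,v$,
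\[
\sqrt{(n-d)D(z)+m^-H(v)}\le\sqrt{J_n(z,v)}+\xi_n,\qquad \sqrt{m^-H(v)}\le\sqrt{\Psi(v)}+\xi_n.
\]
\end{prop}

Let $\ell_t$ be the unique solution $\ell\ge d+4$ of $\ell=\log t+(d+4)\log\ell$. It increases with $t$, and $\ell_t=\log t+(d+4)\log\log t+o(1)$. The following bound is uniform in the sample size, so it applies under adaptive sampling.

\begin{prop}
\label{prop:conf}
For every arm, $\ \sum_{t\ge2}\PP\{J_n(\theta,\tilde\omega)>\ell_t\text{ for some }d<n\le t\}\le1$.
\end{prop}

\subsection{Algorithm: \ALG}
The index of an arm is the largest mean reward that the two samples jointly fail to reject:
\begin{equation}
\label{eq:index}
\mathrm{UCB}_{t,i}=\max\{x:\ J_{N_i(t-1),i}((x,w),v)\le\ell_t\text{ for some }w,v\text{ with }w-v\in B_i\}.
\end{equation}
The set in \eqref{eq:index} is compact, and $\max\emptyset=-\infty$. We call the resulting rule UCB with Side-Information and Likelihood Ratios (\ALG). It does not need the horizon.

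\begin{algorithm}[!ht]
\renewcommand{\thealgorithm}{UCBwSI-LR}
\floatname{algorithm}{}
\caption{UCB with Side-Information and Likelihood Ratios}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, the offline data, and the sets $B_i$
\STATE Collect $d+1$ samples from every arm
\FOR{$t=(d+1)K+1,(d+1)K+2,\dots$}
\STATE Play an arm that maximizes \eqref{eq:index}
\STATE Update its sample mean and covariance with the new observation
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $q=1$, let $\hat\mu^c(w)$ be the least-squares prediction of the reward at side-information value $w$. This is the control variate estimate for a hypothetical mean $w$. Let $\hat\sigma_c^2$ be the mean squared residual, let $\hat\omega$ and $\hat\tau^2$ be the empirical mean and variance of $W$, and put $\psi(w)=\min_{v\in w-B}\Psi(v)$. Then \eqref{eq:index} is the scalar maximum
\[
\max_w\Big\{\hat\mu^c(w)+\hat\sigma_c\sqrt{e^{2(\ell_t-\psi(w))/(n-2)}-1-(w-\hat\omega)^2/\hat\tau^2}\Big\},
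\]
taken over those $w$ for which the root is real.

\subsection{Analysis of \ALG}
Lemma~\ref{lem:tangent} reduces counting plays to counting the time that a random walk spends below a level.

\begin{prop}
\label{prop:walk}
For $z\ne\theta$ and $y\ge0$, $\ \E\,\#\{n\ge0:\Lambda_n(z)\le y\}\le(y+9/2)/D(z)+1$.
\end{prop}

We can now state the regret bound. It is proved in Appendix~\ref{app:upper}.

\begin{thm}
\label{thm:upper}
For every instance, every $T\ge1$ and every suboptimal arm $i$, \ALG\ satisfies
\begin{equation}
\label{eq:upperA}
\E[N_i(T)]\le n_i^*(\ell_T,m_i^-)+\frac{8\sqrt{d\,\ell_T}+16d}{D_i^0}+d+2.
\end{equation}
If $m_i=\infty$ and $B_i$ is convex, let $D_i^B=\min\{D_i(z):(z,\tilde\omega_i)\in\cA_i\}$, so that $n_i^*(L,\infty)=L/D_i^B$. Then also
\begin{equation}
\label{eq:upperB}
\E[N_i(T)]\le\frac{\ell_T+(d+9)/2}{D_i^B}+d+2.
\end{equation}
\end{thm}

By Lemma~\ref{lem:nstar}, \eqref{eq:upperA} gives $\Regret_T\le\sum_{i:\Delta_i>0}\Delta_in_i^*(\log T,m_i)+O(\sqrt{\log T})$, uniformly in the $m_i$.

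\begin{rem}
In the setting of \cite{HD}, \eqref{eq:upperB} becomes
\begin{equation}
\label{eq:known}
\Regret_T\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{2\ell_T+11}{\log\left(1+\frac{\Delta_i^2}{(1-\rho_i^2)\sigma_i^2}\right)}+4\right).
\end{equation}
This has the leading term of \eqref{eq:JPZL} and remainder $O(\log\log T)$. Its coefficient of $\log T$ for arm $i$ is at most $2(1-\rho_i^2)\sigma_i^2/\Delta_i+\Delta_i$. The coefficient in \eqref{eq:HD} is at least $32(1-\rho_i^2)\sigma_i^2/\Delta_i$, because $(V^{(2)}_{T,T})^2\ge(4-o(1))\log T$.
\end{rem}

\section{Lower Bounds}
\label{sec:lower}

Fix the sets $B_i$ and the sequences $m_i(T)$. A competing policy may be randomized and may know $T$. It is \emph{consistent} if $\Regret_T=o(T^a)$ for every $a>0$ and every instance. It is \emph{efficient} if for every compact set of instances there are $A$ and $T_0$ such that, on that set,
\[
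\Regret_T\le(\log T+1/\Delta_{\min})^A\qquad\text{for all }T\ge T_0.
\]
Here $\Delta_{\min}$ is the smallest positive gap. By \eqref{eq:upperA} and Lemma~\ref{lem:nstar}, \ALG\ is efficient. The next two theorems are proved in Appendix~\ref{app:lower}. Their constants may depend on the instance and the competing policy.

\begin{thm}
\label{thm:lower}
For every suboptimal arm $i$, a consistent policy has $\E[N_i(T)]\ge n_i^*(\log T,m_i)-o(\log T)$. An efficient policy has $\E[N_i(T)]\ge n_i^*(\log T,m_i)-O(\log\log T)$.
\end{thm}

In general, Theorems~\ref{thm:upper} and~\ref{thm:lower} are $O(\sqrt{\log T})$ apart. The next result shows that whatever \ALG\ pays in this range, every efficient policy pays too.

\begin{thm}
\label{thm:additive}
For every efficient policy $\pi$, every instance and every suboptimal arm $i$,
\[
\E^{\text{\rm\ALG}}[N_i(T)]\le\E^{\pi}[N_i(T)]+O(\log\log T).
\]
Hence $\Regret_T^{\text{\rm\ALG}}\le\Regret_T^\pi+O(\log\log T)$.
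\end{thm}

\begin{rem}
\label{rem:sub}
Suppose that $B_i=\{0\}$ and the learner is told that $\Gamma_i=\mathrm{Cov}(W_{r,i})$, as in \cite{JPZL}. The alternative instances in the proofs keep this property. Both theorems therefore hold for policies that are consistent or efficient only in this smaller model.
\end{rem}

\section{Application to Estimated Means}
\label{sec:est}

Consider the model of Remark~\ref{rem:sub} and a suboptimal arm, and put $\delta=\Delta/\sigma$. Let $g=\mathrm{Cov}(W)^{-1/2}(w-\omega)$ and $\beta=\mathrm{Cov}(W)^{-1/2}\mathrm{Cov}(W,X)$, so that $|\beta|=\rho\sigma$. Block inversion of $\Sigma$ gives
\begin{equation}
\label{eq:block}
|h|^2=|g|^2+\frac{(x-\mu-\beta^\top g)^2}{(1-\rho^2)\sigma^2}.
\end{equation}
For $|g|=u\le\rho\delta$ and $x\ge\mu^\star$, this is smallest when $x=\mu^\star$ and $g$ points along $\beta$. There $D(z)$ equals
\[
f(u)=\frac12\log\Big(1+\delta^2+\frac{(\rho\delta-u)^2}{1-\rho^2}\Big).
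\]
We have $f(0)=D^\infty$ and $f(\rho\delta)=D^0$. Larger $u$ raises $H$ and cannot lower $D$ below $D^0$. Therefore
\begin{equation}
\label{eq:scalar}
n^*(L,m)=\max_{0\le u\le\rho\delta}\ \frac{2L-m\log(1+u^2)}{\log\Big(1+\delta^2+\frac{(\rho\delta-u)^2}{1-\rho^2}\Big)}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:est}.

\begin{thm}
\label{thm:est}
Let $\rho>0$, $L=\log T$ and $s=\rho\delta/(1-\rho^2+\delta^2)$. Under \ALG\ the following hold. In each case the matching lower bound holds for every efficient policy.
\begin{enumerate}
\item[(a)] If $m/L\to\kappa\in[0,\infty]$, then $\E[N(T)]/L\to n^*(1,\kappa)$. This limit equals $1/D^0$ if and only if $\kappa=0$. It equals $1/D^\infty$ if and only if $\kappa=\infty$.
\item[(b)] If $m/L\to\infty$ and $m=o(L^2/\log L)$, then
\[
\E[N(T)]=\frac{L}{D^\infty}+(1+o(1))\frac{s^2}{2(D^\infty)^3}\cdot\frac{L^2}{m}.
\]
If $m=\Omega(L^2/\log L)$, then $\E[N(T)]=L/D^\infty+O(\log L)$.
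\item[(c)] If $\rho\delta>1+\sqrt{(1-\rho^2)(1+\delta^2)}$, there is $\kappa\in(0,\infty)$ such that $\E[N(T)]=n^*(L,m)+\Theta(\sqrt L)$ for $m=\lfloor\kappa L\rfloor$.
\end{enumerate}
\end{thm}

Thus $o(\log T)$ measurements give no first-order gain, and $m/\log T\to\infty$ is necessary for the full gain. For $m$ of order $(\log T)^{4/3}$, where \eqref{eq:JPZL} allows an excess of order $(\log T)^{5/6}$, the optimal excess is of order $(\log T)^{2/3}$. Part (c) applies, for example, to $\rho=0.9$ and $\delta=3$. It shows that the order of the remainder in \eqref{eq:upperA} is sharp.

\section{Application to Approximate Means}
\label{sec:approx}

Let $q=1$, and suppose that the learner knows only a closed interval containing $\omega$. This is the case where $m=\infty$ and $B$ is an interval. Take the upper endpoint of the known interval if $X$ and $W$ are positively correlated, and the lower endpoint otherwise. Let $b\in[0,\infty]$ be its distance from $\omega$, in standard deviations of $W$.

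\begin{cor}
For every $T$ and every suboptimal arm, \ALG\ satisfies
\[
\E[N(T)]\le\frac{2\ell_T+11}{\log\Big(1+\delta^2+\frac{(\rho\delta-b)_+^2}{1-\rho^2}\Big)}+4.
\]
No efficient policy improves on this bound by more than $O(\log\log T)$.
\end{cor}
\begin{proof}
Choose the sign of $W$ so that $\beta=\rho\sigma$. By \eqref{eq:block}, the minimum of $|h|^2$ over $x\ge\mu^\star$ is $g^2+(\delta-\rho g)_+^2/(1-\rho^2)$. This is convex in $g$ and smallest at $g=\rho\delta$. The admissible $g$ form an interval that contains $0$ and has upper endpoint $b$. Hence $D^B=f(\min(b,\rho\delta))$. Now apply \eqref{eq:upperB} and Theorem~\ref{thm:lower}.
\end{proof}

Side-information therefore reduces the leading term exactly when $b<\rho\Delta/\sigma$, and only one endpoint matters. If interference is negatively correlated with the rate, the useful knowledge is a lower bound on its mean.

\section{Conclusions}
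We determined the optimal regret for Gaussian bandits whose side-information has an exact, approximate or estimated mean. One algorithm attains it in all these cases, up to an additive $O(\log\log T)$ among efficient policies. The results assume joint Gaussianity and a correct bias set. We did not optimize the coefficient of $\log\log T$ or evaluate the algorithm in simulation. Both matter at short horizons and are natural next steps.

\appendices

\section{Properties of the Statistic}
\label{app:tools}

We use the following standard facts.
\begin{itemize}
\item A $1$-Lipschitz function $F$ of a standard Gaussian vector has $\mathrm{Var}(F)\le1$ and $\PP\{F>\E F+u\}\le e^{-u^2/2}$ \cite{BLM}.
\item An $n\times d$ standard Gaussian matrix $G$ has $\E\|G\|\le\sqrt n+\sqrt d$ in operator norm \cite{Ver}.
\item For $n>d$, $e^{-2\hat D_n(\theta)}$ has law $\mathrm{Beta}(\frac{n-d}2,\frac d2)$. This is Hotelling's distribution \cite{And}.
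\end{itemize}
Let $\bar Y$ and $S^Y$ be the empirical mean and covariance of $Y_1,\dots,Y_n$, so that $\hat D_n(z)=\mathsf k(h;\bar Y,S^Y)$. Define the column vectors $\mathbf Y_r=(1,Y_r)$ and $\mathbf e_z=(1,h)/\sqrt{1+|h|^2}$, and put $Q_n=\sum_{r\le n}(\mathbf Y_r\mathbf Y_r^\top-I)$. Then \eqref{eq:llr} reads
\begin{equation}
\label{eq:quad}
\Lambda_n(z)=nD(z)-\tfrac12\mathbf e_z^\top Q_n\mathbf e_z.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $M=I+Q_n/n$. Block inversion and the Cauchy--Schwarz inequality give
\[
e^{2\hat D_n(z)}=(1,h)^\top M^{-1}(1,h)\ge\frac{(1+h^\top h_0)^2}{(1+|h_0|^2)\,\mathbf e_{z_0}^\top M\mathbf e_{z_0}}.
\]
Hence
\[
\hat D_n(z)\ge\log\frac{|1+h^\top h_0|}{1+|h_0|^2}+D(z_0)-\tfrac12\log\big(\mathbf e_{z_0}^\top M\mathbf e_{z_0}\big).
\]
Apply $\log y\le y-1$ and \eqref{eq:quad}. The argument works in any dimension.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
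Let $\varphi(r)=\sqrt{\log(1+r^2)}$. Since $\log(1+r^2)\ge r^2/(1+r^2)$, we have $0\le\varphi'(r)\le\min(1,1/r)$. Put $\hat r=|(S^Y)^{-1/2}(h-\bar Y)|$ and $a=\max(1,\|S^Y\|^{1/2})$. Then $|h|\le a\hat r+|\bar Y|$, so
\[
\varphi(|h|)\le\varphi(\hat r)+\log a+|\bar Y|.
\]
Let $G$ have rows $Y_r$ and let $G_c$ have rows $Y_r-\bar Y$. Using $\log a\le a-1$, we get
\[
\sqrt{(n-d)D(z)}\le\sqrt{(n-d)\hat D_n(z)}+\zeta_n/\sqrt2,\qquad\zeta_n=(\|G_c\|-\sqrt n)_++\sqrt n|\bar Y|.
\]
The two terms of $\zeta_n$ are $1$-Lipschitz functions of orthogonal components of $G$, so $\zeta_n$ is $\sqrt2$-Lipschitz. Since $\|G_c\|\le\|G\|$, the facts above give $(\E\zeta_n^2)^{1/2}\le(\sqrt d+1)+\sqrt d$.

In the same way, $\sqrt{m^-H(v)}\le\sqrt{\Psi(v)}+\tilde\zeta/\sqrt2$ for a function $\tilde\zeta$ of the offline data with the same two properties. If $m\le q$ or $m=\infty$, take $\tilde\zeta=0$. Put $\xi_n=((\zeta_n^2+\tilde\zeta^2)/2)^{1/2}$. It is $1$-Lipschitz with mean at most $2\sqrt d+1$, which gives the tail bound. The triangle inequality in $\R^2$ completes the proof.
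\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Write $\ell=\ell_t$ and $\gamma=1-1/\ell$. If $U\sim\mathrm{Beta}(a,k)$ with $k$ an integer, then
\[
\E U^{-\gamma a}=\prod_{j=0}^{k-1}\frac{a+j}{a+j-\gamma a}\le\ell^k.
\]
The Beta law is stochastically decreasing in its second parameter, and $\lceil d/2\rceil+\lceil q/2\rceil=d$. By independence of the online and offline samples, $\E e^{\gamma J_n(\theta,\tilde\omega)}\le\ell^d$ for each $n>d$.

The Sherman--Morrison formula gives $e^{-2\hat D_n(\theta)}=1-R_n$, where
\[
R_n=\bar Y^\top(S^Y+\bar Y\bar Y^\top)^{-1}\bar Y=\sup_{\eta\in\mathbb Q^d}\frac1n\sum_{r\le n}\big(2\eta^\top Y_r-(\eta^\top Y_r)^2\big).
\]
Each average is a reverse martingale for the exchangeable filtration. So $R_n$, and any integrable increasing convex function of it, is a reverse submartingale.

Split $\{d+1,\dots,t\}$ into the blocks $\gamma^{-j}\le n-d<\gamma^{-j-1}$, $j\ge0$. At most $1+\ell\log t\le\ell^2$ blocks are nonempty. If $n_0$ is the first element of the block of $n$, then $J_n(\theta,\tilde\omega)>\ell$ implies $(n_0-d)\hat D_n(\theta)+\Psi(\tilde\omega)>\gamma\ell$. Condition on the offline data and apply Doob's inequality to $e^{\gamma\Psi(\tilde\omega)}(1-R_n)^{-\gamma(n_0-d)/2}$, $n\ge n_0$. Each block then contributes at most $\ell^de^{-\gamma^2\ell}\le e^2\ell^de^{-\ell}$.

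Since $e^{-\ell}=\ell^{-d-4}/t$, the $t$-th probability is at most $e^2/(t\ell_t^2)$. Finally $\ell_t\ge\log t+6\log6>\log t+10$, so the sum is at most $e^2\int_1^\infty t^{-1}(10+\log t)^{-2}dt=e^2/10<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Write $D=D(z)$, and let $\tau$ be the first $n$ with $\Lambda_n>y$. Wald's identity for $\tau\wedge k$, with $k\to\infty$, gives $D\,\E\tau\le y+D+\frac12$. By the strong Markov property, the expected count is at most $\E\tau+\sum_{k\ge1}\PP\{\Lambda_k<0\}$.

The quantity $\E e^{-\Lambda_1/2}=\int\sqrt{pp_z}$ is the Hellinger affinity of $\cN(0,1)$ and $\cN(|h|,1+|h|^2)$. Computing it gives
\[
-\log\E e^{-\Lambda_1/2}=\tfrac12\log\cosh D+\tfrac14\tanh D\ge D/4.
\]
The inequality holds because the derivative in $D$ is $\frac14(1+2\tanh D-\tanh^2D)\ge\frac14$. Hence $\sum_{k\ge1}\PP\{\Lambda_k<0\}\le\sum_{k\ge1}e^{-kD/4}\le4/D$.
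\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Fix a suboptimal arm and write $\ell=\ell_T$. For $n>d$, let $E_n$ be the event that $J_n(z,v)\le\ell$ for some $(z,v)\in\cA$. We call such a pair a \emph{witness}. Suppose that the arm has $n$ samples and is played in a round $t\le T$ after initialization. Then either $E_n$ holds or $\mathrm{UCB}_{t,i^\star}<\mu^\star$. Each value of $n$ accounts for at most one play. Proposition~\ref{prop:conf}, applied to $i^\star$, gives
\begin{equation}
\label{eq:count}
\E[N(T)]\le d+2+\sum_{n>d}\PP(E_n).
\end{equation}
By Proposition~\ref{prop:uniform}, a witness satisfies
\begin{equation}
\label{eq:witness}
(n-d)D(z)+m^-H(v)\le(\sqrt\ell+\xi_n)^2,\qquad\text{so}\qquad n-d\le n^*\big((\sqrt\ell+\xi_n)^2,m^-\big).
\end{equation}
Each $\xi_n$ is stochastically dominated by $\xi=2\sqrt d+1+\sqrt{2\mathcal E}$, where $\mathcal E$ is standard exponential. As $d\ge2$, we have $(\E\xi^2)^{1/2}\le2\sqrt d+1+\sqrt2\le4\sqrt d$. By Lemma~\ref{lem:nstar},
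\[
\sum_{n>d}\PP(E_n)\le\E\,n^*\big((\sqrt\ell+\xi)^2,m^-\big)\le n^*(\ell,m^-)+\frac{8\sqrt{d\ell}+16d}{D^0}.
\]
This proves \eqref{eq:upperA}. For later use, put $\bar n=d+\lceil2\ell/D^0\rceil$. By \eqref{eq:witness}, $E_{\bar n+k}$ implies $kD^0\le2\xi_{\bar n+k}^2$. Hence
\begin{equation}
\label{eq:tail}
\sum_{n>\bar n}\PP(E_n)\le32d/D^0.
\end{equation}

Now let $m=\infty$ and let $B$ be convex. The set $\{h:(z,\tilde\omega)\in\cA\}$ is closed and convex. Its point $h_0$ of least norm satisfies $h^\top h_0\ge|h_0|^2$ throughout the set, and the corresponding $z_0$ has $D(z_0)=D^B$. By Lemma~\ref{lem:tangent}, $E_n$ implies $\frac{n-d}n\Lambda_n(z_0)\le\ell$. Since $\Lambda_n(z_0)\le n(D^B+\frac12)$, it follows that
\[
\Lambda_n(z_0)\le y:=\ell+d\,(D^B+\tfrac12).
\]
This inequality also holds for the $d+1$ indices $n=0,\dots,d$. So \eqref{eq:count} and Proposition~\ref{prop:walk} give $\E[N(T)]\le(y+9/2)/D^B+2$, which is \eqref{eq:upperB}. \qed

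\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:additive}}
\label{app:lower}

Write $L=\log T$, and let $N$ be the number of plays of the fixed arm by the competing policy. We take $T$ large. The letter $C$ denotes constants that do not depend on $T$ and may change from line to line. Note that $\ell=L+O(\log L)$.

For $(z,v)\in\cA$ and $\varepsilon>0$, put $z^\varepsilon=(x+\varepsilon,w)$. The \emph{alternative} $(z^\varepsilon,v)$ gives the arm the online density $p_{z^\varepsilon}$ and the offline law $\cN(v,\Gamma+(v-\tilde\omega)(v-\tilde\omega)^\top)$. The other arms are unchanged. If $m=\infty$, we use only $v=\tilde\omega$. In the alternative, marked by primes, every other arm has gap at least $\varepsilon$. Therefore
\begin{equation}
\label{eq:markov}
\PP\{N>T/2\}\le\frac{2\Regret_T}{T\Delta},\qquad\PP'\{N\le T/2\}\le\frac{2\Regret'_T}{T\varepsilon}.
\end{equation}
Let $\tilde\Lambda(v)$ and $\tilde Q$ be the offline analogues of $\Lambda_n(z)$ and $Q_n$, with $g=\Gamma^{-1/2}(v-\tilde\omega)$ in place of $h$. Put $\tilde\Lambda=0$ if $m\in\{0,\infty\}$. Define
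\[
F_n(z,v)=\Lambda_n(z)+\tilde\Lambda(v).
\]
On the observed history, $\log(d\PP/d\PP')=F_N(z^\varepsilon,v)$. By Wald's identity, its mean is $\E[N]D(z^\varepsilon)+mH(v)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{LS} states that $\PP(E)+\PP'(E^c)\ge\frac12e^{-\mathrm{KL}(\PP,\PP')}$ for every event $E$. With \eqref{eq:markov}, it gives
\begin{equation}
\label{eq:BH}
\E[N]D(z^\varepsilon)+mH(v)\ge L-\log\big(4\Regret_T/\Delta+4\Regret'_T/\varepsilon\big).
\end{equation}
For a consistent policy, it suffices to treat subsequences along which $m/L\to\kappa\in[0,\infty]$. Take a maximizer for $n^*(1,\kappa)$ and a fixed $\varepsilon$. The right side of \eqref{eq:BH} is at least $L-o(L)$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\liminf\E[N]/L\ge n^*(1,\kappa)=\lim n^*(L,m)/L$.

For an efficient policy, take a maximizer for $n^*(L,m)$ in the compact set of Lemma~\ref{lem:nstar}, and take $\varepsilon=1/L$. These alternatives stay in a compact set, so the right side of \eqref{eq:BH} is at least $L-C\log L$. Also $D(z^\varepsilon)\le D(z)+C/L$, $D(z)\ge D^0$ and $n^*(L,m)=O(L)$. Dividing by $D(z^\varepsilon)$ proves the claim.
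\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Run both policies on the same offline data and the same sequences $(Z_{r,j})_{r\ge1}$. We show that, with high probability, the events $E_n$ stop occurring within $O(\log L)$ steps after $N$.

Let $\cG$ be the event on which $\xi_n\le C\sqrt{\log L}$ for $d<n\le\bar n$, and
\begin{equation}
\label{eq:good}
\|Q_{n'}-Q_n\|\le C\big(\sqrt{(n'-n)\log L}+\log L\big)\quad(0\le n<n'\le\bar n),\qquad\|\tilde Q\|\le C\big(\sqrt{m\log L}+\log L\big).
\end{equation}
The last condition is omitted if $m\in\{0,\infty\}$. Each matrix entry is a sum of i.i.d.\ centered subexponential variables. By Bernstein's inequality \cite{Ver}, such a sum of $k$ terms exceeds $C(\sqrt{ku}+u)$ in absolute value with probability at most $2e^{-u}$. Since $\bar n=O(L)$, a union bound gives $\PP(\cG^c)\le1/L$ for large $C$.

Put $c=1/(2D^\infty+1)$. For a large constant $C_1\ge D^\infty$, let
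\[
\cA_T=\{(z,v)\in\cA:\ D(z)\le C_1,\ H(v)\le C_1,\ mH(v)\le C_1L\}.
\]

\emph{Step 1: on $\cG\cap E_n$ with $cL\le n\le\bar n$, we have $\inf_{\cA_T}F_n\le L+C\log L$.}

Take a witness $(z,v)$. By \eqref{eq:witness}, $(n-d)D(z)+m^-H(v)\le2L$, so $D(z)\le C$. Lemma~\ref{lem:tangent} gives
\begin{equation}
\label{eq:weights}
\frac{n-d}{n}\Lambda_n(z)+\frac{m^-}{m}\tilde\Lambda(v)\le\ell,
\end{equation}
where the second term is absent if $m\in\{0,\infty\}$. If $H(v)>H(v_z)+1$, replace $v$ by $v_z$. This cannot happen when $m=\infty$. The replacement lowers $H$. For $0<m<\infty$, \eqref{eq:quad} shows that it raises $\tilde\Lambda$ by at most $\|\tilde Q\|-m\le C\log L$.

Now $H(v)\le\lambda D(z)+1\le C$ and $mH(v)\le2L+qH(v)$. So $(z,v)\in\cA_T$ if $C_1$ is large. Raising the two weights in \eqref{eq:weights} to one adds at most $d(D(z)+\frac12)+q(H(v)+\frac12)\le C$. This proves Step 1.

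\emph{Step 2: for any fixed $C_1$, there is $\cG'\subseteq\cG$ with $\PP(\cG')\ge1-2/L$ on which}
\begin{equation}
\label{eq:must}
N>\bar n\qquad\text{or}\qquad\inf_{\cA_T}F_N\ge L-C\log L.
\end{equation}

Use the coordinates $(h,\sqrt m\,g)$, or $h$ alone if $m\in\{0,\infty\}$. On $\cA_T$, both $h$ and $g$ are bounded, so $|g|^2\le CH(v)$. Hence $\cA_T$ lies in a ball of radius $C\sqrt L$ in a fixed dimension. A maximal $(1/L)$-separated subset $\mathcal M$ of $\cA_T$ therefore has at most $L^C$ points.

On $\cG$, each $F_n$ with $n\le\bar n$ is $CL$-Lipschitz on such a ball. To see this, use \eqref{eq:quad}. The maps $h\mapsto D$ and $h\mapsto\mathbf e_z$ are $1$-Lipschitz, so the online part has constant at most $n+\|Q_n\|$. In the variable $\sqrt m\,g$, the offline part has gradient of norm at most $\sqrt m|g|+\|\tilde Q\|/\sqrt m$.

For $(z,v)\in\mathcal M$, consider the alternative $(z^{1/L},v)$. These alternatives lie in one compact set for all $T$. A change of measure, \eqref{eq:markov} and efficiency give
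\[
\PP\{N\le T/2,\ F_N(z^{1/L},v)\le y\}\le e^y\,\PP'\{N\le T/2\}\le e^yL^C/T.
\]
Take $y=L-C'\log L$ with $C'$ large. The union of these events over $\mathcal M$ then has probability at most $1/L$. Remove it from $\cG$ to obtain $\cG'$. On $\cG'\cap\{N\le\bar n\}$ we have $N\le T/2$, so $F_N>y$ at all the shifted points of $\mathcal M$. Every point of $\cA_T$ is within $C/L$ of one of them. The Lipschitz bound gives \eqref{eq:must}.

\emph{Step 3: comparison.} Work on $\cG'\cap\{N\le\bar n\}$. Applying \eqref{eq:must} at $(z_\star,\tilde\omega)$ gives $N(D^\infty+\frac12)\ge L/2$, that is, $N\ge cL$. For $N\le n\le\bar n$ and $(z,v)\in\cA_T$, \eqref{eq:quad} and \eqref{eq:good} give
\[
F_n(z,v)-F_N(z,v)\ge(n-N)D^0-\tfrac12\|Q_n-Q_N\|\ge\tfrac12(n-N)D^0-C\log L.
\]
By Steps 1 and 2, $E_n$ fails whenever $N+C\log L\le n\le\bar n$. Thus $\#\{d<n\le\bar n:E_n\text{ holds}\}\le N+C\log L$. The same bound is trivial if $N>\bar n$. The complement of $\cG'$ adds at most $2\bar n/L=O(1)$ to the expected count. Now apply \eqref{eq:count} and \eqref{eq:tail}.
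\end{proof}

\section{Proof of Theorem~\ref{thm:est}}
\label{app:est}

\emph{Part (a).} The limit follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:nstar}. By \eqref{eq:scalar}, $n^*(1,0)=1/D^0$ and $n^*(1,\infty)=1/D^\infty$. Let $0<\kappa<\infty$. Since $f'(0)=-s<0$, the objective in \eqref{eq:scalar} has positive derivative at $u=0$, so $n^*(1,\kappa)>1/D^\infty$. At every $u\in[0,\rho\delta]$ the objective is strictly below $1/D^0$, and hence so is its maximum.

\emph{Part (b).} Let $m/L\to\infty$. The case $m=\infty$ is covered by \eqref{eq:upperB} and Theorem~\ref{thm:lower}, so assume that $m$ is finite. In \eqref{eq:scalar}, only $u$ with $m\log(1+u^2)\le2L$ matter, and these tend to zero. Uniformly over them, the objective is
\[
\frac L{D^\infty}+(1+o(1))\frac{Lsu}{(D^\infty)^2}-(1+o(1))\frac{mu^2}{2D^\infty}.
\]
The quadratic is largest at $u=Ls/(mD^\infty)$, which gives
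\begin{equation}
\label{eq:expand}
n^*(L,m)=\frac{L}{D^\infty}+(1+o(1))\frac{s^2L^2}{2(D^\infty)^3m}.
\end{equation}
The lower bounds now follow from Theorem~\ref{thm:lower}.

For the upper bounds, take a witness on $\cG\cap E_n$ with $n\le\bar n$. All $o(1)$ terms below can be taken deterministic. By \eqref{eq:witness} and \eqref{eq:expand}, $n\le(1+o(1))L/D^\infty$ and $|g|=o(1)$. Proposition~\ref{prop:uniform} then gives
\[
|g|\le(1+o(1))\sqrt{2/m}\,\big(\sqrt{\Psi(v)}+\xi_n\big).
\]
Let $h_\star$ correspond to $z_\star$. The bilinear form of \eqref{eq:block} gives $h^\top h_\star\ge(\delta^2-\rho\delta|g|)/(1-\rho^2)$. Equivalently, $(1+h^\top h_\star)/(1+|h_\star|^2)\ge1-s|g|$. By Lemma~\ref{lem:tangent},
\[
\frac{n-d}n\Lambda_n(z_\star)\le\ell-\Psi(v)+a\big(\sqrt{\Psi(v)}+\xi_n\big)\le\ell+\frac{a^2}4+a\xi_n,\qquad a=(1+o(1))\frac{sL}{D^\infty}\sqrt{\frac2m}.
\]
Hence $\Lambda_n(z_\star)\le y:=L+a^2/4+Ca\sqrt{\log L}+C\log L$. Combining \eqref{eq:count}, \eqref{eq:tail}, $\bar n\,\PP(\cG^c)=O(1)$ and Proposition~\ref{prop:walk} gives $\E[N(T)]\le y/D^\infty+O(1)$. In the first case of (b), $\log L=o(a^2)$. In the second, $a^2=O(\log L)$. Both claims follow.

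\emph{Part (c).} The upper bound is \eqref{eq:upperA}. For the lower bound, we first find $\kappa$ at which \eqref{eq:scalar}, with $(L,m)=(1,\kappa)$, has two maximizers. Put $r_0=\sqrt{(1-\rho^2)(1+\delta^2)}$.

Suppose that the maximizer were unique for every $\kappa\in(0,\infty)$. By compactness it would be continuous in $\kappa$, with limits $\rho\delta$ at zero and $0$ at infinity. It would then take a value $u\in(1,\rho\delta-r_0)$. A maximizer minimizes $n^*(1,\kappa)f(u)+\frac\kappa2\log(1+u^2)$. Up to an additive constant, $f(u)=\frac12\log(r_0^2+(\rho\delta-u)^2)$. Both terms thus have negative second derivative at such a $u$, a contradiction.

So for some $\kappa$ there are $(z_1,v_1),(z_2,v_2)\in\cA$ with $z_1\ne z_2$ and $n^*(1,\kappa)D(z_j)+\kappa H(v_j)=1$. Let $m=\lfloor\kappa L\rfloor$, and enlarge $C_1$ so that both points lie in $\cA_T$. Put
\[
n_0=\lfloor Ln^*(1,\kappa)\rfloor=n^*(L,m)+O(1),\qquad U_j=\frac{L-F_{n_0}(z_j,v_j)}{D(z_j)},\qquad U=\max(U_1,U_2).
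\]
Then $\E U_j=O(1)$ and $\E U_j^2=O(L)$. On $\cG$ we have $|U|\le C\sqrt{L\log L}$.

Let $N$ be the number of plays under an efficient policy. On $\cG'\cap\{N\le\bar n\}$, \eqref{eq:must} and \eqref{eq:good} give
\[
N-n_0\ge U-C\big(\sqrt{|N-n_0|\log L}+\log L\big).
\]
If $N-n_0<U$, this and $|N-n_0|=O(L)$ force $|N-n_0|\le C\sqrt{L\log L}$. So in either case $N-n_0\ge U-CL^{1/4}\log L$. The last inequality also holds on $\cG'\cap\{N>\bar n\}$, because $\bar n-n_0\ge L/D^0$. By Cauchy--Schwarz, $n_0+|U|$ has integral $O(1)$ over the complement of $\cG'$. Therefore
\[
\E[N]\ge n_0+\E U-o(\sqrt L)=n_0+\tfrac12\E|U_1-U_2|-o(\sqrt L).
\]

Averaging over the offline data can only decrease $\E|U_1-U_2|$, by Jensen's inequality. Up to $O(1)$, what remains is a centered sum of $n_0$ i.i.d.\ copies of $c_1(1+h_1^\top Y)^2-c_2(1+h_2^\top Y)^2$, with fixed $c_1,c_2>0$. If this variable were constant, then $c_1h_1=c_2h_2$ and $c_1h_1h_1^\top=c_2h_2h_2^\top$. As $h_1\ne0$, this would give $h_1=h_2$. Its variance is therefore positive, and the central limit theorem gives $\liminf\E|U_1-U_2|/\sqrt L>0$. \qed

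\end{document}
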